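# Approximating Vertex Cover by RLS and the (1+1) EA in Polynomial Time: About √n from a Random Start, Constant from the Full Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1+1) EA is the basic evolutionary algorithm and VertexCover is a standard NP-hard test problem for it, but its approximation ratio has remained unknown. The known instances with a large ratio are solved by restarts, and the best lower bound that survives restarts is below 2. We determine the worst-case ratio up to logarithmic factors, for unweighted graphs on $n$ vertices and the standard single-objective model. With uniform initialization and restarts, the (1+1) EA reaches ratio $O(\sqrt{n\log n})$ within $n^{1+\varepsilon}$ evaluations with high probability. For every budget $T$ between $n$ and $\exp(\eta n^{1/3})$, where $\eta>0$ is a constant, there is a bipartite graph on which every restart strategy has ratio $\Omega(\sqrt n/\log^{3/2}T)$ with high probability. For randomized local search the ratio is $\Theta(\sqrt{n/\log T})$ for $n^2\le T\le 2^n$. Hence restarts do not close the gap to the logarithmic guarantee of the multi-objective model. The gap is due to the initial solution. Started from the full vertex set, the (1+1) EA has a constant expected ratio after $O(n\log n)$ steps, and a sufficiently small mutation rate of order $1/n$ gives ratio $2+\varepsilon$.

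## 1 Introduction

Randomized search heuristics are applied to NP-hard problems in the hope of finding good approximations quickly. Friedrich et al. (2010) asked whether a multi-objective model of such a problem yields better approximations than the single-objective one. For VertexCover on a graph $(V,E)$ with $n$ vertices, they proved that the multi-objective algorithms SEMO and global SEMO reach ratio $\ln|E|+1$ in expected polynomial time. They also proved that randomized local search (RLS) and the (1+1) EA need at least exponential expected time to beat a ratio of about $n^{1-\delta}$ on complete bipartite graphs.

This lower bound comes from a small fraction of unlucky runs. Oliveto et al. (2009) showed that multiple runs solve these graphs exactly in polynomial time. Against multiple runs, they proved a lower bound slightly below 2, which to our knowledge has not been improved. It was therefore still possible that a restarted (1+1) EA has a better guarantee than the logarithmic one. It was equally possible that it does no better than choosing all vertices. Kearney et al. (2024) point out that there are no approximation bounds for the (1+1) EA in the vertex-based representation. The known guarantees for general graphs change the setting, by using edge-based representations (Jansen et al., 2013), additional objectives (Kratsch and Neumann, 2013), or repair operators (Branson and Sutton, 2021).

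We analyze the unmodified algorithms on unweighted graphs. The table lists their worst-case ratios. The first two columns allow restarts with a total of $T$ evaluations and hold with high probability. The last column gives the expected ratio of one run of $O(n\log n)$ steps.

| | Random start, lower bound | Random start, upper bound | Start from $V$ |
|---|---|---|---|
| RLS | $\Omega(\sqrt{n/\log T})$ for $n^2\le T\le2^n$ | $O(\sqrt{n/\log T})$ for $n^2\le T\le2^n$ | $2+o(1)$, by Veldt (2022) |
| (1+1) EA | $\Omega(\sqrt n/\log^{3/2}T)$ for $n\le T\le e^{\eta n^{1/3}}$ | $O(\sqrt{n\log n})$ for $T\ge n^{1+\varepsilon}$ | at most 48 at rate $1/n$, and $2+\varepsilon$ at rate $\chi(\varepsilon)/n$ |

These results answer the question of Friedrich et al. for VertexCover in two parts. From a random start, the multi-objective model is better by a polynomial factor, even against $\exp(n^{1/4})$ restarts. From the trivial cover $V$, the single-objective model comes arbitrarily close to ratio 2. No polynomial-time algorithm achieves a smaller constant under the unique games conjecture (Khot and Regev, 2008), and a recent preprint states the corresponding NP-hardness result (OpenAI, 2026).

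The exponent $1/2$ comes from kernelization. Up to logarithmic factors, the algorithms find covers of size $\mathrm{OPT}^2$, which is the size of the kernel of Buss and Goldsmith (1993). Kratsch and Neumann (2013) found such behavior in multi-objective algorithms, and we show that it needs no second objective. We also prove that the restarted (1+1) EA solves every instance exactly in expected time $2^{O(\mathrm{OPT})}n^2$. For the unmodified algorithm, fixed-parameter tractability was known on random planted instances (Kearney et al., 2024).

Section 2 defines the algorithms. Section 3 contains the upper and lower bounds for a random start, and Section 4 treats feasible starts. Section 5 lists what remains open.

## 2 Algorithms

Let $G=(V,E)$ be a graph with $n$ vertices and at least one edge. Fix a minimum vertex cover $C$, and put $k=|C|=\mathrm{OPT}$ and $I=V\setminus C$. Throughout, $n$ is sufficiently large.

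We describe a search point by the set $Z$ of vertices that are **not** chosen. Let $u(Z)$ be the number of uncovered edges, that is, of edges inside $Z$. Let $d_Z(v)$ be the number of neighbors of $v$ in $Z$. The search point is a cover exactly if $Z$ is independent. As in Khuri and Bäck (1994) and Friedrich et al. (2010), the pair $(u(Z),n-|Z|)$ is minimized lexicographically.

ALGORITHM 1: *RLS and the (1+1) EA*

1. *Choose $Z\subseteq V$ uniformly at random.*
2. *Repeat*
   - *Draw a set $S$ of vertices to flip and let $Z'=Z\triangle S$.*
   - *If $u(Z')<u(Z)$, or if $u(Z')=u(Z)$ and $|Z'|\ge|Z|$, set $Z:=Z'$.*

For RLS, $S$ is a single uniformly random vertex. For the (1+1) EA, $S$ contains each vertex independently with probability $1/n$, so a given vertex flips alone with probability at least $1/(en)$.

We write $Z_t$ for the set after $t$ steps and $\mathrm E_t$ for the expectation given the first $t$ steps. Further, $\mathrm E[X;\mathcal A]$ means $\mathrm E[X\mathbf 1_{\mathcal A}]$. We use three terms for vertices:

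- A vertex is *blocked* if it has a neighbor in $Z$.
- It is *free* if it is outside $Z$ and not blocked.
- It is *dormant* if it lies in $Z_0$ and has not yet occurred in any $S$. Dormant vertices are in $Z$.

A *restart strategy with budget $T$* starts independent runs, which it may interleave and abandon adaptively. It returns the best cover among its $T$ evaluations. Such a strategy sees only part of $T$ independent runs of length $T$, and a rejected cover is always larger than the current cover of its run. A lower bound that holds for one run with probability $1-O(T^{-2})$ therefore holds for every restart strategy with probability $1-O(1/T)$.

The following is a tail version of Theorem 1 of Friedrich et al. (2010), proved by multiplicative drift (Doerr et al., 2012).

LEMMA 1: *After $\lceil 6n\ln n\rceil$ steps, the (1+1) EA holds a cover with probability at least $1-n^{-2}$.*

PROOF: The value $u$ never increases, and flipping only $v\in Z$ lowers it by $d_Z(v)$. These degrees sum to $2u$, so $\mathrm E_t\,u(Z_{t+1})\le(1-2/(en))\,u(Z_t)$. At the stated time, $\mathrm E\,u\le n^{2-12/e}\le n^{-2}$. □

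## 3 The VertexCover Problem from a Random Start

We begin with RLS, where the origin of the square root is easiest to see.

THEOREM 1: *Let $n^2\le T\le2^n$.*

*(a) On every graph, RLS restarted every $2\lceil n\ln(nT)\rceil$ steps finds an $O(\sqrt{n/\log T})$-approximation within $T$ evaluations with probability $1-o(1)$.*

*(b) There is a bipartite graph on which every restart strategy for RLS with budget $T$ has ratio $\Omega(\sqrt{n/\log T})$ with probability $1-O(1/T)$.*

PROOF: After RLS has drawn $v$, this vertex is in $Z$ exactly if it is not blocked. An unblocked vertex of $Z$ stays in $Z$ forever. Hence $Z$ is independent once every vertex has been drawn. After every vertex has then been drawn again, $Z$ is maximal and no longer changes. This takes more than $2\lceil n\ln(nT)\rceil$ steps with probability at most $2/T$. To study the final cover, we draw the vertices according to independent Poisson clocks of rate 1.

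(a) Let $K=(\ln T)/10$, $\kappa=\min\{K,k/2\}$ and $\tau=\ln(k/\kappa)$. All clocks of $C$ ring by time $\tau$ with probability $(1-\kappa/k)^k\ge4^{-K}$. We condition on this event. Then $Z$ is independent at time $\tau$, and the vertices of $I$ are dormant independently with probability $\kappa/(2k)$.

A vertex $c\in C$ with $D_c$ neighbors in $I$ can be in $Z$ at time $\tau$ only if none of them is dormant. The expected number of blocked vertices of $I$ is thus at most
$$\sum_{c\in C}D_c\,e^{-D_c\kappa/(2k)}\le k^2/\kappa .$$

Afterward, $Z$ grows by one uniformly random free vertex at a time, and we use the symmetry observed by Veldt (2022). Suppose that $F$ vertices are free and that $f$ edges join a free vertex of $C$ to a free vertex of $I$. In expectation, the next insertion blocks $f/F$ new vertices of $I$ and at least $f/F$ new vertices of $C$. A vertex of $C$ becomes blocked at most once, so at most $k$ further vertices of $I$ become blocked in expectation.

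The final cover has conditional expected size at most $2k+k^2/\kappa$. By Markov's inequality, a run finds a cover of size at most $4k+2k^2/\kappa\le 8k+2k^2/K$ with probability at least $4^{-K}/2-2/T=\Omega(T^{-0.14})$. There are $\Omega(\sqrt T/\log T)$ runs, so one of them succeeds with probability $1-o(1)$. Its ratio is at most $\min\{8+2k/K,\,n/k\}\le8+\sqrt{2n/K}$.

(b) Let $K=\lceil\ln T\rceil$, $D=\lfloor\sqrt{n/K}/16\rfloor$ and $b=64KD$. The claim is trivial if $D=0$. Otherwise take $b$ disjoint stars with $D$ leaves each, and add $b$ *hubs* that are adjacent to all leaves. This uses at most $3n/4$ vertices, and the others are isolated. Centers and hubs form a cover, so $k\le2b$.

Let $\tau=\ln(2D)$. Call a star *lost* if all its leaves ring by time $\tau$ and its center rings in $(\tau,\tau+1]$. Stars are lost independently with probability at least $1/4$. By Chernoff bounds, at least $b/8$ are lost, except with probability $e^{-b/32}\le e^{-2K}$. Some hub is dormant at time $\tau+1$, except with probability $e^{-b/(4eD)}\le e^{-2K}$.

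This hub blocks all leaves until time $\tau+1$. The center of a lost star is therefore unblocked when it rings in $(\tau,\tau+1]$, and it stays in $Z$ forever. The final cover, which is the smallest of the run, contains at least $bD/8$ leaves. Its ratio is at least $D/16$. □

For the (1+1) EA this proof fails. Whether a flip is accepted depends on simultaneous flips anywhere in the graph. Vertices can return to $Z$ while they are blocked, and they leave $Z$ at rates that differ by constant factors. Over $n\log n$ steps, such factors have polynomial effects. The upper bound nevertheless survives.

THEOREM 2: *Let $M$ be an integer with $4\le M\le\ln^2n$. On every graph, with probability at least*
$$(1-1/M)\,n^{-33/M}-O(n^{-2}),$$
*the (1+1) EA holds a cover of size $O(M\cdot\mathrm{OPT}^2\log n)$ after $t^*=\lceil16n\ln n\rceil$ steps. This cover has ratio $O(\sqrt{Mn\log n})$. All implied constants are absolute.*

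For fixed $\varepsilon>0$, take a constant $M\ge34/\varepsilon$. Restarting every $t^*$ steps then gives ratio $O(\sqrt{n\log n})$ within $n^{1+\varepsilon}$ evaluations with probability $1-o(1)$. With $M=\lfloor\ln^2n\rfloor$, a single run has ratio $O(\sqrt n\log^{3/2}n)$ with probability $1-o(1)$.

The idea is to compare the acceptance probabilities without computing them. As long as the high-degree vertices of $C$ have many neighbors in $Z$, they leave $Z$ at least as fast as those neighbors and return at most as fast. We show that this state maintains itself.

Let $L=\lceil\ln n\rceil$ and $\Delta=3200MkL$. We aim for a cover of size at most $k\Delta$. If $k\Delta\ge n$, Lemma 1 suffices. We therefore assume $k\Delta<n$, which gives $\Delta^2<3200MLn$ and so $\Delta\le n^{0.6}$. A step flips more than $L$ vertices with probability at most $1/L!=n^{-\omega(1)}$. Until the end of the proof of Theorem 2, we may thus assume that the algorithm rejects such steps.

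Start with $H=C$ and $J=I$. While some $c\in H$ has fewer than $\Delta$ neighbors in $J$, delete $c$ from $H$ and its neighbors from $J$. At the end, $n-|J|\le k\Delta$, and all neighbors of $J$ lie in $H$. For each $c\in H$, fix a set $J_c$ of exactly $\Delta$ of its neighbors in $J$. Put
$$h=|Z\cap H|,\qquad y_c=|Z\cap J_c| ,$$
and call $Z$ *ordered* if $y_c\ge h+2L$ for all $c\in H$.

LEMMA 2: *Let $Z$ be ordered, $c\in H$ and $v\in J$. If both vertices are in $Z$, then $c$ is at least as likely as $v$ to leave $Z$ in the next step. If both are outside $Z$, then $c$ is at most as likely as $v$ to enter.*

PROOF: Every set $Y$ with $|Y\triangle Z|\le L$ satisfies $d_Y(c)\ge y_c-L\ge h+L\ge d_Y(v)$. Mutations that flip both vertices contribute equally to the two probabilities. The other relevant mutations come in equally likely pairs $S\cup\{c\}$ and $S\cup\{v\}$, where $c,v\notin S$ and $|S|<L$. Put $Y=Z\triangle S$.

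In the first case, the two offspring are $Y\setminus\{c\}$ and $Y\setminus\{v\}$. They have equal size, and $u(Y\setminus\{c\})\le u(Y\setminus\{v\})$. So the former is accepted whenever the latter is. In the second case, $u(Y\cup\{c\})\ge u(Y\cup\{v\})$ gives the reverse implication. □

Let $\sigma_t$ be the largest probability with which a vertex of $J\cap Z_t$ leaves in the next step, or 0 if there is no such vertex. Let $\rho_t$ be the smallest probability with which a vertex of $J\setminus Z_t$ enters, or $1/n$ if there is none. Both lie in $[0,1/n]$ and are determined by $Z_t$. We track the density that a population with exactly these rates would have:
$$q_0=\tfrac12,\qquad q_{t+1}=(1-\sigma_t)q_t+\rho_t(1-q_t).$$
Then $0<q_t\le1$, and $q_{t+1}$ is known at time $t$. Put $\mu_t=Mkq_t$ and $\alpha_t=\rho_t/q_{t+1}$, so that
$$1-\alpha_t=(1-\sigma_t-\rho_t)\,q_t/q_{t+1}.\tag{1}$$
Let $\tau$ be the first time $t$ at which one of two failures occurs:

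- (A) $h\ge\mu_t$;
- (B) $y_c<10L\mu_t$ for some $c\in H$.

We claim that $\mu_t\ge1/2$ for all $t\le\tau$. This holds for $t=0$, so let $t<\tau$. If $\mu_t\ge1$, then $\mu_{t+1}\ge1-1/n$. If $\mu_t<1$, then $h=0$ and $q_t<1/4$. All of $J\setminus Z_t$ is then free, so $\rho_t\ge1/(en)$ and $q_{t+1}-q_t\ge 3/(4en)-1/(4n)>0$. The claim follows by induction.

For $t<\tau$ we obtain $y_c\ge10L\mu_t\ge\mu_t+2L>h+2L$. Thus $Z_t$ is ordered before time $\tau$. The next two lemmas bound the two failures.

LEMMA 3: *With probability at least $(1-1/M)\,n^{-33/M}$, failure (A) does not hold at time $\min\{t^*,\tau\}$.*

PROOF: Write $h_t$ for the value of $h$ at time $t$, and let $R_t=h_t/\mu_t$. For $t<\tau$, Lemma 2 gives $\mathrm E_t h_{t+1}\le(1-\sigma_t)h_t+\rho_t(k-h_t)$. By (1), $\mathrm E_tR_{t+1}\le(1-\alpha_t)R_t+\alpha_t/M$. Therefore
$$\mathrm E_t[1-R_{t+1}]\ge(1-R_t)(1-\alpha_t/M).$$
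It follows that $(1-R_t)/\prod_{i<t}(1-\alpha_i/M)$, stopped at $\tau$, is a submartingale. Its initial expectation is at least $1-1/M$.

We have $1-\alpha/M\ge(1-\alpha)^{1/M}$ for $\alpha\in[0,1]$, and the ratios $q_i/q_{i+1}$ in (1) telescope. For $t\le t^*$ this gives
$$\prod_{i<t}(1-\alpha_i/M)\ge\Big(\tfrac12(1-2/n)^{t^*}\Big)^{1/M}\ge n^{-33/M}.$$
At time $\min\{t^*,\tau\}$, the submartingale is thus at most $n^{33/M}$, and it is positive only if (A) does not hold. The bound follows by taking expectations. □

LEMMA 4: *The probability that $\tau\le t^*$ and (B) holds at time $\tau$ is at most $n^{-2}$.*

PROOF: Fix $c\in H$ and write $y_t$ for the value of $y_c$ at time $t$. For $t\le\tau$ let $x_t=1/(4\mu_t)\le1/2$. We use an exponential potential in the manner of Hajek (1982), with a base that moves with $q_t$:
$$\Psi_t=(1-x_t)^{y_t}.$$
Initially, $\mathrm E\Psi_0=(1-x_0/2)^\Delta\le e^{-800L}$.

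Let $t<\tau$, drop the index $t$, and put $x'=x_{t+1}$. Since $q\ge1/(2Mk)\ge2/n$ and $q$ changes by at most $1/n$, we have $x/2\le x'\le2x$. From (1) and the definitions,
$$x'(1-\sigma)\ge x(1-\alpha),\qquad x'\rho\Delta=800L\alpha.\tag{2}$$

If $xy\ge40L$, then $y_{t+1}\ge y-L\ge y/2$, and so $\Psi_{t+1}\le e^{-10L}$.

Now suppose $xy<40L$, which implies $y<\Delta/2$. Let $a$ and $a'$ be the numbers of vertices of $J_c$ that leave and enter $Z$ in the next step. Put $z=x'/(1-x')$, so that $z\le1$ and $zy\le160L$. Then
$$\Psi_{t+1}=(1-x')^y(1+z)^a(1-x')^{a'}\le(1-x')^y\big((1+z)^a-x'\,\mathbf 1_{a'\ge1}\big).$$
We have $\mathrm E_ta\le\sigma y$ and $\mathrm E_t\binom ai\le(y/n)^i$. Hence
$$\mathrm E_t(1+z)^a\le1+z\sigma y+O(L^2/n^2).$$
Moreover, $\mathrm E_ta'\ge\rho\Delta/2$ and $a'\le5\cdot\mathbf 1_{a'\ge1}+L\cdot\mathbf 1_{a'\ge6}$. The event $a'\ge6$ has probability at most $(\Delta/n)^6\le n^{-2.4}$, so $a'\ge1$ has probability at least $\rho\Delta/10-n^{-2}$. With (2), we obtain
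$$\mathrm E_t\Psi_{t+1}\le(1-x')^y\exp\big(z\sigma y-80L\alpha+O(L^2/n^2)\big).$$
Here $e^{z\sigma y}\le(1+z\sigma)^ye^{O(L/n^2)}$, and by (2),
$$(1-x')(1+z\sigma)=1-x'(1-\sigma)\le1-x+\alpha x\le(1-x)e^{2\alpha x}.$$
As $2\alpha xy\le80L\alpha$, we conclude that $\mathrm E_t\Psi_{t+1}\le e^{O(L^2/n^2)}\Psi_t$.

In both cases, $\mathrm E_t\Psi_{t+1}\le e^{O(L^2/n^2)}\Psi_t+e^{-10L}$. Therefore $\mathrm E\Psi_{\min\{t^*,\tau\}}\le2(t^*+1)e^{-10L}$.

If (B) holds for $c$ at time $\tau$, then $x_\tau y_\tau<5L/2$, and so $\Psi_\tau\ge e^{-2x_\tau y_\tau}\ge e^{-5L}$. Markov's inequality and a union bound over $c$ give a probability of at most $2n(t^*+1)e^{-5L}\le n^{-2}$. □

PROOF OF THEOREM 2: By Lemmas 3 and 4, $\tau>t^*$ holds with probability at least $(1-1/M)n^{-33/M}-n^{-2}$. By Lemma 1, whose proof uses only single flips, $Z_t$ is independent from time $t'=\lceil6n\ln n\rceil$ on, except with probability $n^{-2}$.

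If $t<\tau$ and $Z_t$ is independent, then $h=0$, because every $c\in H$ has a neighbor in $Z_t$. All vertices of $J\setminus Z_t$ are then free. The deficit $D_t=\max\{0,|J|-|Z_t|\}$ thus satisfies $\mathrm E_tD_{t+1}\le(1-1/(en))D_t$. Consequently
$$\Pr(\tau>t^*,\ Z_{t'}\text{ independent},\ D_{t^*}\ge1)\le n\big(1-1/(en)\big)^{t^*-t'}\le n^{-2}.$$
With the claimed probability, the algorithm holds a cover of size at most $n-|J|\le k\Delta$. Its ratio is at most $\min\{\Delta,n/k\}\le\sqrt{\Delta n/k}=O(\sqrt{Mn\log n})$. □

We turn to the lower bound. The (1+1) EA can repair a lost star by flipping two bits. We therefore replace the stars by the complete bipartite graphs of Friedrich et al. (2010). Oliveto et al. (2009) already used many copies of these graphs. The hubs are the new ingredient: they let a constant fraction of the copies fail, although each copy is very unbalanced.

THEOREM 3: *There is a constant $\eta>0$ such that, for $n\le T\le\exp(\eta n^{1/3})$, some bipartite graph on $n$ vertices has the following property. With probability $1-O(1/T)$, every cover found by a given restart strategy for the (1+1) EA with budget $T$ has ratio $\Omega(\sqrt n/\log^{3/2}T)$.*

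PROOF: Let $A$ be a large integer constant, and put
$$K=\lceil\ln T\rceil,\qquad b=\lfloor\sqrt{n/(2K)}\rfloor,\qquad g=400K,\qquad s=AKb .$$
We choose $\eta$ so small that $b\ge(A+400)K$.

The graph has $b$ disjoint *blocks*. Each is a complete bipartite graph with $g$ *centers* and $b$ *leaves*. In addition, $s$ hubs are adjacent to all $b^2$ leaves. Blocks and hubs form the *core*, which has at most $2b^2\le n/K$ vertices. All other vertices are isolated. Centers and hubs form a cover, so $k\le(A+400)Kb$.

We show that with probability $1-O(e^{-2K})$, every cover held during the first $T$ steps of a run contains at least $b^2/2$ leaves. This gives ratio $\Omega(b/K)$ and proves the theorem.

Let $m_t=s(1-1/n)^t/4$. Let $t_1$ be the last time with $m_t\ge g$, and put $t_0=t_1-n$. Then $0<t_0<t_1\le n\ln n$. Let $\mathcal D_t$ be the event that at each time $i\le t$, at least $m_i$ hubs and at least $m_i$ leaves are dormant. Vertices are dormant at time $i$ independently with probability $(1-1/n)^i/2$, and $b^2\ge s$. By Chernoff bounds, $\mathcal D_{t_1}$ fails with probability at most $2(t_1+1)e^{-g/4}\le e^{-2K}$.

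*Step 1: Few edges are uncovered at time $t_0$.* Let $t<t_0$ and assume $\mathcal D_t$. If $Z_t$ contains $h$ hubs and $\ell$ leaves, then $h,\ell\ge m_t\ge g$ and $u_t:=u(Z_t)\ge h\ell$. A hub or center has at most $\ell$ neighbors in $Z_t$, and a leaf has at most $h+g\le2h$. The numbers $z_v=d_{Z_t}(v)/u_t$ for $v\in Z_t$ are thus at most $2/m_t$, and they sum to 2.

With probability at least $(1-1/K)/n$, a given core vertex $v\in Z_t$ is the only core vertex to flip. If $z_v>0$, this step is accepted and multiplies $u_t$ by $1-z_v$. We have $1-(1-z_v)^K\ge Kz_v(1-K/m_t)$, and $u_t$ never increases. Hence
$$\mathrm E_t\,u_{t+1}^K\le u_t^K\exp\Big(-\frac{2K}n+\frac2n+\frac{2K^2}{nm_t}\Big).$$
Summed over $t<t_0$, the last two terms contribute at most $2\ln n+2K^2/m_{t_0}\le4K$. Since $u_0\le2b^2s$,
$$\mathrm E\big[u_{t_0}^K;\mathcal D_{t_0}\big]\le\big(2b^2s\,e^{4-2t_0/n}\big)^K .$$
The choice of $t_1$ gives $e^{-t_0/n}=(e+o(1))(1-1/n)^{t_1+1}\le12g/s$. By Markov's inequality, except with probability $2e^{-2K}$, the event $\mathcal D_{t_1}$ holds and
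$$u_{t_0}\le288e^6b^2g^2/s\le Kb/200,\tag{3}$$
provided that $A$ is large enough. In this case $Z_{t_0}$ contains at most $u_{t_0}/g\le b/4$ leaves.

*Step 2: Few leaves flip together with an endpoint of an uncovered edge.* Let $Q_t\subseteq Z_t$ be the set of endpoints of uncovered edges. Call step $t+1$ *active* if it flips a vertex of $Q_t$. Let $N_t$ be the total number of flips of leaves outside the current set $Z$ during the active steps among $t_0+1,\dots,t$.

We claim that $W_t=2^{N_t}e^{6u_t/K}$ is a supermartingale for $t\ge t_0$. A step is active with probability at most $|Q_t|/n$, independently of the flips outside $Z_t$. With probability at least $|Q_t|/(en)$, a vertex of $Q_t$ flips alone, which lowers $u_t$ and keeps $N_t$. Therefore
$$\frac{\mathrm E_tW_{t+1}}{W_t}\le1+\frac{|Q_t|}n\Big((1+1/n)^{b^2}-1\Big)-\frac{|Q_t|}{en}\big(1-e^{-6/K}\big)\le1,$$
because $(1+1/n)^{b^2}-1\le1/K$ and $1-e^{-6/K}\ge3/K$. Given (3), the probability that $N_t$ ever reaches $b/4$ is at most $e^{0.03b}2^{-b/4}\le e^{-2K}$.

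Call a block *clean* if it has no leaf in $Z_{t_0}$ and none of its leaves is ever counted by $N_t$. Outside the failure events so far, at least $b/2$ blocks are clean.

*Step 3: The centers take over from the hubs.* Fix any block. Let $w_t$ be the number of its centers in $Z_t$, and let $\theta$ be the first time $t\ge t_0$ at which $Z_t$ contains one of its leaves. For $t_0\le t<\theta$, its centers outside $Z_t$ are free. So
$$\mathrm E_t\,2^{-w_{t+1}}\le2^{-w_t}\Big((1+1/n)^{w_t}-\frac{g-w_t}{2en}\Big)\le2^{-w_t}\Big(1+\frac{2w_t}n-\frac{g-w_t}{2en}\Big).$$
The last bracket is at most $1-g/(8n)$ if $w_t\le g/50$, and it is always at most $1+2g/n$. For $\varphi_t=\mathrm E[2^{-w_t};\theta\ge t]$ we obtain
$$\varphi_{t+1}\le\Big(1-\frac g{8n}\Big)\varphi_t+\frac{3g}n\,2^{-g/50}.$$
For $t\ge t_1=t_0+n$, this yields $\varphi_t\le e^{-g/8}+24\cdot2^{-g/50}\le25e^{-5K}$. We take a union bound over at most $e^K$ blocks and $e^K$ times. Except with probability $25e^{-3K}$, every block has $w_t\ge1$ for all $t$ with $t_1\le t\le\min\{\theta,T\}$.

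*Step 4: No leaf of a clean block enters $Z$.* Assume that no failure event occurs, and suppose that a clean block has $\theta\le T$. Then one of its leaves enters $Z$ in step $\theta>t_0$, and this step is inactive. An inactive step covers no uncovered edge, so it is accepted only if it creates none. The leaf thus has no neighbor in $Z_\theta$. But $Z_\theta$ contains a dormant hub if $\theta\le t_1$, and a center of the block otherwise. This is a contradiction.

All leaves of clean blocks are therefore chosen at all times from $t_0$ to $T$. Before $t_0$, a dormant hub and a dormant leaf form an uncovered edge. Every cover held up to time $T$ thus has size at least $b^2/2$. □

Friedrich et al. (2010, Theorem 10) show that SEMO and global SEMO find an $(\ln|E|+1)$-approximation on every graph in expected time $O(|E|^2n+|E|n\log n)$. By Theorems 1 and 3, for each fixed $0<\delta<1/3$, RLS and the (1+1) EA have worst-case ratio $\Omega(n^{(1-3\delta)/2})$ even with restarts and $\exp(n^\delta)$ evaluations.

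## 4 The VertexCover Problem from a Feasible Start

Both lower bounds use hubs that lie in $Z$ together with their neighbors. This cannot happen if the run begins with all vertices chosen, that is, with $Z_0=\emptyset$. RLS then builds a random greedy maximal independent set, whose complement has expected ratio at most 2 (Veldt, 2022).

The (1+1) EA differs because it also removes vertices from $Z$, so a vertex of $C$ can become blocked many times. We extend Veldt's argument by bounding how often this happens. For $0<\chi\le1$, let
$$r(\chi)=\frac{(1+e^\chi)(1+2\sqrt\chi\,e^\chi)}{1-\sqrt\chi/2}.$$
Then $r(1)<48$ and $r(\chi)=2+O(\sqrt\chi)$.

THEOREM 4: *Let $0<\chi\le1$, and run the (1+1) EA with mutation rate $\chi/n$ from the solution that chooses all vertices. On every graph, its cover after $\lceil17\chi^{-3/2}n\ln n\rceil$ steps has expected size at most $r(\chi)\cdot\mathrm{OPT}+1/n$.*

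PROOF: Put $p=\chi/n$, $\gamma=\sqrt\chi/2$ and $\nu=2\sqrt\chi\,e^\chi$. A given vertex flips alone with probability at least $pe^{-\chi}$. The set $Z_t$ is always independent, and the cover size $X_t=n-|Z_t|\ge1$ never increases.

Let $\tau$ be the first time at which at most $\gamma X_t$ vertices are free. For $t<\tau$, we have $\mathrm E_t[X_t-X_{t+1}]\ge pe^{-\chi}\gamma X_t$. This gives $\Pr(\tau>t)\le n(1-pe^{-\chi}\gamma)^t$, which is at most $n^{-2}$ at the stated time. It therefore suffices to prove $\mathrm EX_\tau\le r(\chi)k$. Since $X_t$ decreases by at most $n$ in total, the drift bound also gives
$$\mathrm E\sum_{t<\tau}p^2X_t\le pne^\chi/\gamma=\nu.\tag{4}$$

Whenever a vertex $c\in C$ enters $Z$, we charge it one unit for each neighbor in $I$ that was not blocked before the step. Every vertex of $I$ that is blocked at time $\tau$ has been paid for in this way.

Fix $c\in C$ and consider a time $t<\tau$ with $c\notin Z_t$. Suppose that $c$ has $f$ free neighbors and $j$ neighbors in $Z_t$. Its charge in the next step is at most $f+j$. There are two cases.

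- If $j\ge1$, then $c$ can enter only if these $j$ neighbors flip as well. The expected charge is at most $(f+j)p^{j+1}\le(f+1)p^2\le p^2X_t$.
- If $j=0$, the expected charge is at most $fp$. With probability at least $fpe^{-\chi}$, a free neighbor enters alone and $c$ becomes blocked.

Let $B_c$ be the number of steps up to time $\tau$ in which $c$ becomes blocked. By (4), the expected total charge of $c$ is at most $\nu+e^\chi\,\mathrm EB_c$.

Between two such steps, $c$ must become unblocked. This requires a fixed neighbor of $c$ in $Z_t$ to flip. As $|Z|$ cannot decrease, one of the $X_t$ vertices outside $Z_t$ must flip too. The probability of this is at most $p^2X_t$, so (4) gives $\mathrm EB_c\le1+\nu$.

Each vertex of the cover at time $\tau$ lies in $C$, is a blocked vertex of $I$, or is free. Hence
$$\mathrm EX_\tau\le k+k\big(\nu+e^\chi(1+\nu)\big)+\gamma\,\mathrm EX_\tau ,$$
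which rearranges to $\mathrm EX_\tau\le r(\chi)k$. □

For every fixed $\varepsilon>0$, a small constant $\chi$ thus gives expected ratio at most $2+\varepsilon/2$ in $O(n\log n)$ steps. By Markov's inequality, the best of $O(\log n)$ runs is a $(2+\varepsilon)$-approximation with high probability.

A uniformly random initial solution is also feasible with probability at least $2^{-k}$. This leads to an exact result for the standard algorithm. The initial event in the proof is the one on which Cai (2018) bases a randomized algorithm for VertexCover.

THEOREM 5: *On every graph, the (1+1) EA with uniform initialization and mutation rate $1/n$ finds a minimum cover within $\lceil en(\ln n+9\,\mathrm{OPT})\rceil$ steps with probability at least $e^{-8\,\mathrm{OPT}}$. Restarted every $30n^2$ steps, it has expected optimization time $O(e^{8\,\mathrm{OPT}}n^2)$.*

PROOF: Every vertex of $C$ has a neighbor in $I$, since $C$ is minimum. Choose one for each, and let $U$ be the set of chosen neighbors. With probability at least $4^{-k}$, we have $U\subseteq Z_0\subseteq I$. We condition on this event.

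Call a step *fatal* if a vertex of $U$ leaves $Z$. Until the first fatal step, $Z\subseteq I$ holds and $F=|I\setminus Z|$ does not increase. A fatal step flips a vertex of $U$ and a vertex outside $Z$, so it has probability at most $k(k+F)/n^2$. A step that is not fatal and lowers $F$ has probability at least $F/(en)$. The value $F=0$ is therefore reached before any fatal step with probability at least
$$\prod_{F=1}^n\Big(1+\frac{ek}n+\frac{ek^2}{nF}\Big)^{-1}\ge\exp\Big(-ek-k\sqrt{e/n}\sum_{F=1}^nF^{-1/2}\Big)\ge e^{-(e+2\sqrt e)k}.$$
Here we used $\ln(1+x+y)\le x+\sqrt y$ for $x,y\ge0$.

The probability that $t$ steps contain no fatal step and end with $F\ge1$ is at most $n(1-1/(en))^t$. At the stated time this is at most $e^{-9k}$. Finally, $4^{-k}\big(e^{-(e+2\sqrt e)k}-e^{-9k}\big)\ge e^{-8k}$. □

## 5 Conclusions

With a random start, restarts and a polynomial budget of at least $n^2$ evaluations, RLS and the (1+1) EA have worst-case ratio $n^{1/2\pm o(1)}$ for unweighted VertexCover. The advantage of the multi-objective model therefore survives restarts. It disappears when the single-objective algorithms start from the full vertex set, where they achieve constant ratios.

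Three questions remain open. For polynomial budgets, our bounds for the (1+1) EA differ by a factor of order $\log^2n$. The constant 48 for the standard mutation rate has not been optimized, and we do not know its best value. We also do not know whether global SEMO, with the two objectives of Friedrich et al. (2010), reaches a constant ratio for VertexCover in polynomial time.
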